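# Path following and homotopy groups: the complexity of integer labelling with a simply connected label complex

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix $n\ge 3$, a finite simply connected complex $X$ of allowed label sets, and a labelling of the boundary of the $n$-cube which represents a nonzero class $\alpha\in\pi_{n-1}(X)$. Every extension of this labelling to a fine triangulation of the cube has a simplex whose label set is not allowed. We determine the complexity of finding such a simplex when the labels are computed by a circuit. If $\alpha$ has infinite order, the problem is PPAD-complete. If $\alpha$ has finite order $q$, it is complete for the intersection of the classes PPA-$p$ over the primes $p$ dividing $q$. The same classification holds for $m\ge3$ piecewise linear equations in $n$ unknowns whose fixed boundary values force a zero. In particular, the zero forced by the Hopf map can be found by oriented path following, although no degree detects it.

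**Key Words:** integer labelling, variable dimension algorithms, homotopy groups, PPAD, PPA-$p$

## 1. INTRODUCTION

Variable dimension algorithms, such as that of Van der Laan and Talman [16] and the 2-ray method of Yamamoto [27], find a completely labelled simplex by following a path of adjacent simplices. The 2-ray method solves $k$ equations on a $k$-dimensional coordinate slice of a cube for $k=1,\ldots,n$, and its orientation theorem keeps a signed count of the solutions met on each slice. Behind the method lies a nonzero degree on the boundary.

Degree is only the first of many obstructions. A mapping $g$ from the boundary of the $n$-cube into $R^m\setminus\{0\}$ forces every continuous extension to have a zero exactly when its class in $\pi_{n-1}(S^{m-1})$ is nonzero. This often happens with $n>m$. Then $g$ is trivial on homology. Fixing $n-m$ variables does not help, because $g$ extends without zeros over any single slice. Musin [19] gave the corresponding generalizations of Sperner's lemma. It is natural to ask which of these existence theorems can be made constructive by path following.

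Papadimitriou's classes [20] make the question precise. PPAD consists of the search problems which reduce to finding another end of a directed path. PPA-$p$ rests on counting modulo a prime $p$, and PPA = PPA-2 corresponds to undirected paths. Sperner's lemma is PPAD-complete [5, 20], and so is the hairy ball theorem [9]. Sperner's lemma on suitable nonorientable manifolds [12] and Tucker's lemma [1] are PPA-complete, and a $Z/p$-equivariant Tucker lemma is PPA-$p$-complete [7]. The obstructions in all these results are homological. Higher obstructions have been used to decide extension problems and robust solvability of equations [4, 8], but those algorithms read the whole triangulation.

This paper settles the question on the cube for every fixed finite simply connected label complex and every fixed essential boundary labelling. The answer depends only on the order of the homotopy class. Infinite order gives PPAD, and finite order $q$ gives the intersection of the classes PPA-$p$ with $p\mid q$ (Theorem 7.2). The classification concerns reductions and gives no polynomial bound on the length of a path. Label complexes with a nontrivial fundamental group are not treated.

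Section 2 defines the problem. Section 3 gives rules for computing with exponentially long sums inside PPAD and PPA-$p$. In Section 4 we detect a homotopy class by a finite tower of cocycles. In Section 5 we solve the equations of the tower by sweeping through faces of decreasing dimension, which gives the upper bounds. Section 6 illustrates this with the Hopf map. Section 7 proves the lower bounds, and Section 8 treats systems of equations.

We use the following notation.

- $C^n=[0,1]^n$, $d=n-1$, and bd denotes the boundary.
- $T_N$ is Freudenthal's triangulation of $C^n$ with mesh $1/N$. Its vertices are written as points of $\{0,\ldots,N\}^n$. Its simplices are the chains $v^0<\cdots<v^j$ in the coordinatewise order with $v^j-v^0\le(1,\ldots,1)$.
- For a power $M$ of 3, $\rho_M:T_{MN}\to T_N$ rounds each coordinate of $v/M$ to the nearest integer.
- Cochains are normalized, and $\delta$ is the coboundary.
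- $F_p$ is the field with $p$ elements, and $Z_p$ is the ring of $p$-adic integers.

A mapping which acts on each coordinate by a nondecreasing function with steps at most 1 is simplicial. Thus $\rho_M$ is simplicial, and $\rho_M\rho_{M'}=\rho_{MM'}$. The triangulation $T_{MN}$ subdivides $T_N$, and $\rho_M(v)$ is a vertex of the smallest simplex of $T_N$ containing $v$. Hence $\rho_M$ is a simplicial approximation of the identity.

## 2. LABELLINGS AND COMPLETE SIMPLICES

Let $n\ge3$ and let $X$ be a finite simply connected simplicial complex. Its vertices are called labels. Under a labelling $L$, a simplex $\sigma$ is *complete* if $L(\sigma)$ is not a simplex of $X$. A labelling without complete simplices is *admissible*. It is then a simplicial mapping into $X$. If $X$ is the boundary of a simplex, a complete simplex is one which carries all the labels.

Fix an admissible labelling $\lambda$ of $\mathrm{bd}\,T_{N_0}$ whose class $\alpha\in\pi_d(X)$ is nonzero. Let $q$ be the order of $\alpha$, with $q=0$ for infinite order.

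**Definition 2.1.** An instance of COMPLETE$(X,\lambda)$ consists of a power $M$ of 3, written in binary, and a Boolean circuit which labels the interior vertices of $T_N$, where $N=MN_0$. The boundary vertices are labelled by $\lambda\rho_M$. A solution is a complete simplex.

A solution exists, since an admissible labelling would be a null homotopy of $\alpha$. We need the following form of simplicial approximation.

**Lemma 2.2.** Let $K'\subset K$ be subcomplexes of $T_N$ which are unions of faces of grid cells. Suppose that an admissible labelling $\ell$ of $K'$ extends to a continuous mapping $G:K\to X$. Then, for every sufficiently large power $M$ of 3, $\ell\rho_M$ extends to an admissible labelling of the subdivision of $K$ in $T_{MN}$.

*Proof.* The mapping $\rho_3$ sends every simplex which meets $K'$ into $K'$. So $G\rho_3$ maps each such simplex into a simplex of $X$. In $T_{MN}$, label the vertices in $K'$ by $\ell\rho_M$. Give every other vertex $v$ a label with the largest barycentric coordinate in $G\rho_3(v)$.

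A small simplex which meets $K'$ lies in a simplex of $T_{3N}$ which meets $K'$. All its labels are vertices of the image of that simplex. For the other small simplices, uniform continuity shows that, when $M$ is large, all their labels have positive coordinates at one point of $X$. Thus no simplex is complete. Q.E.D.

## 3. SUMS AND FLOWS

This section is a uniform version of the correspondence between Nullstellensatz refutations and the classes PPA and PPAD [2, 10]. See also Thapen [24].

Fix a search problem $\mathcal R$. All objects below depend on an instance of $\mathcal R$, and possibly on further parameters of polynomial length. *Explicit* means computable in polynomial time from these data. *Bounded* means bounded by a constant.

A *sum* is a formal expression $S=\sum_{y\in Y}s(y)$. Here $Y$ is an explicit set of strings of polynomial length, and $s$ is an explicit bounded integer function. We add sums by disjoint union of their index sets and multiply them by Cartesian product. We can also sum a family $S_z$ over its parameter $z$. An integer is regarded as a sum with one term.

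A *flow* on an explicit set $V$ is an explicit bounded antisymmetric integer function $\phi(v,w)$ such that, for each $v$, the vertices $w$ with $\phi(v,w)\ne0$ form an explicit list of bounded length. The *outflow* at $v$ is $\sum_w\phi(v,w)$.

**Definition 3.1.** We write $S\equiv0$ if there is a flow on a set $V\supset Y$ with the following property. The outflow is $s(v)$ for $v\in Y$ and 0 for $v\notin Y$, except at vertices from which a solution of the instance can be computed in polynomial time.

We write $S\equiv S'$ if $S-S'\equiv0$. We write $S\equiv S'\pmod q$ if $S-S'\equiv qW$ for some sum $W$. For $q=0$ the two relations agree.

**Lemma 3.2.**

(i) Both relations are equivalence relations. They are preserved by addition, multiplication and summation over a parameter.

(ii) Let $\pi$ be an explicit mapping from the nonzero terms of $S$ to the terms of $S'$, with explicit fibres of bounded size. If each term of $S'$ is the total of its fibre, then $S\equiv S'$.

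(iii) If a solution can be computed from the parameters, then every sum is $\equiv0$.

(iv) $S^p\equiv S\pmod p$ for every prime $p$.

*Proof.* For (ii), send $s(y)$ units from $y$ to $\pi(y)$. This also gives reflexivity. Symmetry follows by reversing the flow. For transitivity, add the flows for $S-S'$ and $S'-S''$, identifying the two copies of the index set of $S'$. Their prescribed outflows cancel there.

For addition and summation, take disjoint unions of flows. To multiply by $S'$, take one copy of the flow for each index $y'$ and scale it by $s'(y')$. For (iii), use the zero flow.

For (iv), the indices of $S^p$ are $p$-tuples. Use (ii) to collect each cyclic orbit of nonconstant tuples into its least member, and to collect $(y,\ldots,y)$ with the term $-s(y)$. Every resulting term is divisible by $p$. Q.E.D.

By (ii), the axioms of a commutative ring hold, summations may be interchanged, and telescoping sums may be cancelled. We shall nest these rules only to bounded depth, so all objects remain explicit and bounded.

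We quote two facts about directed graphs of bounded degree given by circuits. The imbalance of a vertex is its outdegree minus its indegree.

- Given a vertex of nonzero imbalance, finding another is in PPAD [9].
- Given a vertex whose imbalance is nonzero modulo a prime $p$, finding another is in PPA-$p$ [14]; see also [11].

**Lemma 3.3.**

(i) If $\kappa\equiv0$ for a fixed integer $\kappa\neq0$, then $\mathcal R$ is in PPAD. Conversely, if $\mathcal R$ is in PPAD, then $1\equiv0$.

(ii) If $\kappa\equiv0\pmod p$ for a fixed integer $\kappa$ not divisible by the prime $p$, then $\mathcal R$ is in PPA-$p$.

(iii) Let $q\ge2$. If $\mathcal R$ is in PPA-$p$ for every prime $p\mid q$, then $1\equiv0\pmod q$.

*Proof.* Replace a flow by parallel directed edges, and subdivide them. Either the vertex which indexes $\kappa$ gives a solution at once, or it has imbalance $\kappa$. Every other vertex whose imbalance is nonzero (nonzero modulo $p$ in (ii)) gives a solution. The quoted facts prove (ii) and the first part of (i). For the converse in (i), the directed paths of the defining problem of PPAD form the required flow.

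The defining problem of PPA-$p$ has a bipartite graph with one known vertex of degree $\ell$, where $0<\ell<p$. Every other vertex has degree 0 or $p$ unless it is a solution. Directing the edges from one side to the other gives $\ell\equiv0\pmod p$. Multiplication by an inverse of $\ell$ gives $1\equiv pW_p$. If $q=\prod p^{e_p}$, then $1\equiv\prod(pW_p)^{e_p}\equiv qW$ for a sum $W$. Q.E.D.

## 4. TOWERS OF COCYCLES

The constructions of this section depend only on $X$ and $\lambda$. They are standard obstruction theory, arranged for use in Section 5. The rational towers compute the generalized Hopf invariants of Sinha and Walter [23]. Podkorytov [21] showed, in a related setting, that invariants of finite degree distinguish homotopy classes.

Let $X_0$ be the simplicial set whose $k$-simplices are the sequences of $k+1$ labels, with repetitions allowed, which span a simplex of $X$. It has the homotopy type of $X$. An admissible labelling is a simplicial mapping into $X_0$.

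Let $u$ be a $j$-cocycle on a simplicial set $Y$ with values in a field $F$. Define $Y[u]$ to have as $k$-simplices the pairs $(y,c)$, where $y:\Delta^k\to Y$ and $c$ is a $(j-1)$-cochain on $\Delta^k$ with $\delta c=y^*u$. Lifting a mapping $\ell:K\to Y$ to $Y[u]$ means choosing a cochain $c$ on $K$ with $\delta c=\ell^*u$. The projection $Y[u]\to Y$ is the pullback along $u$ of the Kan fibration with contractible total space over $K(F,j)$ [17].

**Definition 4.1.** A *tower* over $F$ consists of simplicial sets $X_0,\ldots,X_s$ and cocycles $u_i$ on $X_i$. Their degrees lie between 2 and $d$, the degree of $u_s$ is $d$, and $X_{i+1}=X_i[u_i]$. The tower *detects* $\lambda$ if $\lambda$ has a lift $\lambda_s:\mathrm{bd}\,T_{N_0}\to X_s$ such that $\lambda_s^*u_s$ is nonzero on the fundamental cycle.

A simplex of $X_i$ is a label sequence together with finitely many *coordinates*. These are the values of cochains $c_1,\ldots,c_i$ on its faces, subject to
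$$\delta c_l=u_{l-1}\qquad(l=1,\ldots,i).\tag{4.1}$$
Over $F_p$, each $u_i$ is a polynomial in the coordinates for each label sequence, because every function over a finite field is a polynomial. A tower over $Q$ is *affine* if each $u_i$ is an affine function of the coordinates for each label sequence.

We use three classical theorems. The groups $\pi_j(X)$ are finitely generated [22].

**(A)** (Bousfield and Kan [3]) There is an inverse sequence of Kan complexes $Y_t$, with compatible mappings $X_0\to Y_t$, such that the homotopy groups of each $Y_t$ are finite $p$-groups and $\lim_t\pi_d(Y_t)\cong\pi_d(X)\otimes Z_p$ under $\pi_d(X)$.

**(B)** (Eilenberg and Moore [6]) For a simply connected pointed space $Y$ of finite type, there is a natural isomorphism $\mathrm{Tor}_{C^*(Y;Q)}(Q,Q)\cong H^*(\Omega Y;Q)$.

**(C)** (Cartan and Serre; see [18]) For such a space, the Hurewicz mapping $\pi_*(\Omega Y)\otimes Q\to H_*(\Omega Y;Q)$ is injective.

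**Lemma 4.2.** If $\alpha$ has finite order divisible by the prime $p$, some tower over $F_p$ detects $\lambda$.

*Proof.* The image of $\alpha$ in $\pi_d(X)\otimes Z_p$ is nonzero. By (A) there is a mapping $\gamma:X_0\to Y$ such that $\gamma\lambda$ is essential and the homotopy groups of $Y$ are finite $p$-groups. Passing to the universal cover, we may assume that $Y$ is simply connected.

Let $j$ be the least index with $\pi_j(Y)\ne0$, so that $2\le j\le d$. By the Hurewicz theorem, some $j$-cocycle $v$ on $Y$ induces a surjection $\pi_j(Y)\to F_p$. Put $u_0=\gamma^*v$. If $\lambda^*u_0$ is not a coboundary, then $j=d$ and we have finished.

Otherwise $\lambda$ lifts to $X_1=X_0[u_0]$, which maps to $Y[v]$. The composite is still essential, since it projects to $\gamma\lambda$. By the exact homotopy sequence, $Y[v]$ has the homotopy groups of $Y$, except that $\pi_j(Y)$ is replaced by a subgroup of index $p$.

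Repeat the argument with $X_1\to Y[v]$. The product $|\pi_2|\cdots|\pi_d|$ of the target decreases at every step, so the process stops. Q.E.D.

**Lemma 4.3.** If $\alpha$ has infinite order, some affine tower over $Q$ detects $\lambda$.

*Proof.* Let $A$ and $B$ be the rational cochain algebras of $X_0$ and $\mathrm{bd}\,T_{N_0}$. Then $B$ is an $A$-module through $\lambda^*$.

Construct differential $A$-modules $A=P_0\subset P_1\subset\cdots$ as follows. To obtain $P_j$, adjoin to $P_{j-1}$ finitely many free generators of degree $j$ whose differentials represent a basis of $H^{j+1}(P_{j-1})$. Since $H^1(A)=0$, the long exact sequence shows inductively that $H^i(P_j)=0$ for $1\le i\le j+1$. Thus the union $P$ is a semifree resolution of $Q$. Let $P'\supset B$ be the resolution constructed in the same way over $B$.

Since $H^i(B)=0$ for $0<i<d$, the mapping $\lambda^*$ extends to a mapping of differential modules $\mu:P_{d-2}\to B$. We claim that $\mu$ is nonzero on $H^d$.

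Suppose the contrary. Then $\mu$ extends to $P_{d-1}\to B$. Since $P'$ has no cohomology in positive degrees, it extends further to $P\to P'$. The generators of degree $d-1$ go into the part of $B$ of positive degree. Hence the induced mapping $Q\otimes_AP\to Q\otimes_BP'$ vanishes in degree $d-1$. By (B), $\Omega\lambda$ induces zero on rational cohomology in degree $d-1$. But the adjoint of $\alpha$ factors as
$$S^{d-1}\longrightarrow\Omega S^d\xrightarrow{\ \Omega\lambda\ }\Omega X,$$
and by (C) it is nonzero on rational homology. This contradiction proves the claim.

List the generators of $P_{d-2}$ as $e_0=1,e_1,\ldots,e_s$ in order of degree, and put $c_0=1$. Once $X_i$ has been constructed, the rule $ae_l\mapsto a\cup c_l$ defines a chain mapping from the submodule generated by $e_0,\ldots,e_i$ to the cochains of $X_i$. For $i<s$, let $u_i$ be the image of the differential of $e_{i+1}$. Let $u_s$ be the image of a $d$-cocycle which $\mu$ sends to a nonzero class. Each $u_i$ has the form $\sum_la_l\cup c_l$ with $a_l\in A$, so the tower is affine. The cochains $\mu(e_l)$ give the required lift of $\lambda$. Q.E.D.

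## 5. THE REDUCTION TO COUNTING ARGUMENTS

In this section $\mathcal R$ is COMPLETE$(X,\lambda)$. A *cochain of sums* is a family of sums whose parameter is a simplex of $T_N$. We set its value to zero on degenerate simplices.

We treat two cases together. Over $F_p$, the symbol $\equiv$ means the relation modulo $p$. Over $Q$, it means the exact relation, but terms and flows may have a fixed common denominator, which is cleared at the end.

The first lemma uses a nested sequence of coordinate faces, like the nested slices of the 2-ray method.

**Lemma 5.1.** Let $D$ be a $k$-dimensional face of the cube, and let $0\le j<k$. Let $w$ be a $j$-cochain of sums on $D$ such that $\delta w\equiv0$, and $w\equiv0$ on $\mathrm{bd}\,D$. Then there is a $(j-1)$-cochain of sums $c$, zero on $\mathrm{bd}\,D$, with $\delta c\equiv w$. For $j=0$ the assertion is that $w\equiv0$.

*Proof.* We use induction on $j$. Let $\psi_t$ replace the last free coordinate $x$ of $D$ by $\min\{x,t\}$, for $t=0,\ldots,N$. Define the prism operator
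$$\Pi_t(v^0,\ldots,v^r)=\sum_{i=0}^r(-1)^i(\psi_tv^0,\ldots,\psi_tv^i,\psi_{t+1}v^i,\ldots,\psi_{t+1}v^r).$$
Each term is a simplex of $T_N$ or is degenerate, and $\partial\Pi_t+\Pi_t\partial=\psi_{t+1}-\psi_t$.

Put $b(\tau)=\sum_{t<N}w(\Pi_t\tau)$. By Lemma 3.2,
$$\delta b(\sigma)\equiv\sum_{t<N}\bigl[w(\psi_{t+1}\sigma)-w(\psi_t\sigma)-\delta w(\Pi_t\sigma)\bigr]\equiv w(\sigma)-w(\psi_0\sigma)\equiv w(\sigma).$$
For $j=0$ the left side is zero, which proves this case.

Let $j\ge1$, and let $D'$ be the facet $x=N$. The prisms of a simplex in any other facet stay in $\mathrm{bd}\,D$, so $b\equiv0$ on those facets. On $D'$ we have $\delta b\equiv w\equiv0$. By induction, $b\equiv\delta b'$ on $D'$ for some $b'$ which is zero on $\mathrm{bd}\,D'$.

Extend $b'$ by zero and put $c=b-\delta b'$. Then $\delta c\equiv w$, and $c\equiv0$ on $\mathrm{bd}\,D$. Finally, replace the boundary values of $c$ by zero. Q.E.D.

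**Theorem 5.2.** If $\alpha$ has infinite order, COMPLETE$(X,\lambda)$ is in PPAD. If $\alpha$ has finite order divisible by the prime $p$, it is in PPA-$p$.

*Proof.* Take the tower of Lemma 4.3 or Lemma 4.2. Let $\kappa\ne0$ be the value of $\lambda_s^*u_s$ on the fundamental cycle. Fix a polynomial which represents $u_i$ for each label sequence, affine in the rational case. Elements of $F_p$ are represented by integers.

Let $L$ be the given labelling. We construct cochains of sums $c_1,\ldots,c_s$ on $T_N$ with two properties:

(a) On the boundary, their values are single terms, namely the coordinates of $\lambda_s\rho_M$.

(b) $\delta c_l\equiv u_{l-1}$ for $l=1,\ldots,s$.

Here $u_i(\tau)$ denotes the polynomial for the label sequence $L(\tau)$, evaluated at the sums $c_1,\ldots,c_i$ on the faces of $\tau$. If $\tau$ is complete, we put $u_i(\tau)=0$.

Suppose that $c_1,\ldots,c_i$ have been constructed. We first show that
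$$\delta u_i(\sigma)\equiv0\tag{5.1}$$
for every simplex $\sigma$ of the appropriate dimension. If $\sigma$ is complete, this follows from Lemma 3.2(iii).

Otherwise, regard the coordinates on the faces of $\sigma$ as indeterminates. Since $u_i$ is a cocycle on $X_i$, the polynomial $\delta u_i(\sigma)$ vanishes at every solution of (4.1) on $\sigma$. Over $Q$ all these polynomials are affine, so $\delta u_i(\sigma)$ lies in the ideal generated by the equations (4.1). Over $F_p$ it lies in the ideal generated by those equations and the polynomials $x^p-x$.

There are finitely many label sequences, and we fix one such polynomial identity for each. Substituting the sums, and using (b) and Lemma 3.2, gives (5.1).

If $i<s$, let $\bar c$ have the boundary values prescribed for $c_{i+1}$ in (a), and let it be zero elsewhere. Put $w=u_i-\delta\bar c$. Then $\delta w\equiv0$ by (5.1). Also $w\equiv0$ on the boundary, because $\lambda_s\rho_M$ maps the boundary into $X_s$. The degree of $w$ is less than $n$. Lemma 5.1 gives a cochain $c$, and $c_{i+1}=\bar c+c$ satisfies (a) and (b).

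Finally, sum (5.1) for $i=s$ over the coherently oriented $n$-simplices of $T_N$. Each interior facet occurs twice with opposite signs. Therefore
$$0\equiv\sum_{\sigma}\pm\,\delta u_s(\sigma)\equiv\sum_{\tau\subset\mathrm{bd}\,T_N}\pm\,u_s(\tau).$$
By (a), each term on the right is equivalent to the value of $\lambda_s^*u_s$ on $\rho_M(\tau)$. This value is zero if $\rho_M(\tau)$ is degenerate. Each $d$-simplex of $\mathrm{bd}\,T_{N_0}$ is the image of exactly one $\tau$, which is explicit and has the same orientation. Hence the right side is $\equiv\kappa$. Lemma 3.3 completes the proof. Q.E.D.

## 6. EXAMPLE

Let $n=4$, let $X$ be the boundary of a tetrahedron with labels $1,2,3,4$, and let $\lambda$ approximate the Hopf map $S^3\to S^2$. A complete simplex is one which carries all four labels.

Let $u_0$ be $\pm1$ on a triangle labelled $1,2,3$, according to the order of its labels, and 0 on every other triangle. Since $H^4(X)=0$, there is a fixed cochain $b$ with $\delta b=u_0\cup u_0$. The tower has one step:
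$$\delta c_1=u_0,\qquad u_1=u_0\cup c_1-b.$$
By Whitehead's formula [26], $\kappa=\pm1$.

Lemma 5.1 expresses $c_1$ on an edge, up to boundary terms, as a signed count of the triangles labelled $1,2,3$ which are met in the sweeps from that edge. The main terms of $u_1$ are therefore indexed by pairs of such triangles, which may be far apart. The flow of Theorem 5.2 moves through these pairs. The 2-ray method keeps a single simplex in memory, while here two are kept.

## 7. THE CLASSIFICATION

The lower bound embeds a graph in the cube, as in [13, 20]. Since homotopy classes add, the embedded paths may cross and overlap.

**Lemma 7.1.** Let $\mathcal R$ be a search problem for which $1\equiv0\pmod q$, where $q$ is the order of $\alpha$. Then $\mathcal R$ reduces to COMPLETE$(X,\lambda)$.

*Proof.* After reversing and renumbering, we have a flow $\phi$ on $\{0,\ldots,K-1\}$. Its outflow is $-1$ at vertex 0 and a multiple of $q$ at the other vertices, except at vertices which give a solution.

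*Routing.* Take a cubical array of $K^n$ blocks, and place vertex $v$ in the block $(v,v,0,\ldots,0)$. For $v<w$, send $\phi(v,w)$ units in direction 1 from this block to $(w,v,0,\ldots,0)$, and then in direction 2 to $(w,w,0,\ldots,0)$. Also send one unit out of the array through the lower facet, in direction 1, of the block at the origin.

Each row or column is used only by the edges at one vertex. So the amount crossing each facet is explicit, and is bounded by a constant $a_0$. Call a block *balanced* if its outflow is a multiple of $q$. Every unbalanced block gives a solution of $\mathcal R$.

*Tiles.* Choose a base label $*$. For each direction and each integer $a$ with $|a|\le a_0$, choose an admissible labelling of a facet normal to that direction. We require it to equal $*$ on the boundary of the facet and to represent $a\alpha$, the facet being oriented by the block on its lower side. For $a=0$ take the constant labelling. These labellings exist on a common grid by simplicial approximation.

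Label each facet according to the amount crossing it. The boundary of a block then represents its outflow times $\alpha$. For a balanced block this class is zero. There are finitely many patterns, so Lemma 2.2 fills all balanced blocks admissibly after a fixed refinement.

*Frame.* Remove from $T_{9N_0}$ the interior of the cell $[1,2]^n$, and refine. Label the outer boundary by the pullback of $\lambda$. Label the boundary of the hole as a block from which one unit leaves through the lower facet in direction 1, with nothing crossing its other facets. Both boundaries represent $\alpha$, so Lemma 2.2 fills the shell between them.

After a common refinement, all tiles have side $N_1$, a fixed power of 3. With $M_0=9N_1$, the frame is an admissible labelling $L_0$ of $T_{M_0N_0}$ outside the open cube $(N_1,2N_1)^n$.

*Stretching.* Take the least power $M$ of 3 with $M-M_0\ge2KN_1$. Let $\theta:\{0,\ldots,MN_0\}\to\{0,\ldots,M_0N_0\}$ be a nondecreasing surjection with $\rho_{M_0}\theta=\rho_M$. We choose it to repeat one value in each fibre of $\rho_{M_0}$ and to take the other values once. In the fibre over 0 we repeat the value $2N_1$. Thus $\theta$ is the identity on $[0,2N_1]$ and equals $2N_1$ on $[2N_1,(K+1)N_1]$.

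Apply $\theta$ to each coordinate. Outside the interior of the box $[N_1,(K+1)N_1]^n$, use the labelling $L_0\theta$. It is admissible and equals $\lambda\rho_M$ on the boundary of the cube. On the boundary of the box it equals $*$, except for the pattern of one unit of outflow on the lower facet of the corner block. It therefore matches the array of blocks, which we place in the box.

Fill the balanced blocks with their tiles, and label the interior vertices of the other blocks by $*$. The labelling is explicit, and every complete simplex lies in an unbalanced block. Q.E.D.

**Theorem 7.2.** Fix $n\ge3$, a finite simply connected complex $X$, and an admissible boundary labelling $\lambda$ with nonzero class $\alpha\in\pi_{n-1}(X)$.

(i) If $\alpha$ has infinite order, COMPLETE$(X,\lambda)$ is PPAD-complete.

(ii) If $\alpha$ has finite order $q$, COMPLETE$(X,\lambda)$ is complete for $\bigcap_{p\mid q}\text{PPA-}p$, where $p$ runs over the primes.

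*Proof.* Membership is Theorem 5.2. Hardness follows from Lemma 3.3(i), (iii) and Lemma 7.1. Q.E.D.

The next corollary shows that the distinctions in Theorem 7.2 cannot be removed by methods which only evaluate the labelling.

**Corollary 7.3.** Suppose that $\alpha$ has finite order $q$, and let $p$ be a prime which does not divide $q$. Relative to some oracle, COMPLETE$(X,\lambda)$ is not in PPA-$p$, and hence not in PPAD. In particular, for odd $q$ it is not in PPA relative to some oracle.

*Proof.* Our reductions use circuits only by evaluating them, so Theorem 7.2 holds relative to every oracle. There is an oracle relative to which $\bigcap_{p'\mid q}\text{PPA-}p'$ is not contained in PPA-$p$ [14, 15]. Also PPAD is contained in PPA-$p$. Q.E.D.

## 8. UNDERDETERMINED SYSTEMS OF EQUATIONS

Let $m\ge3$. Fix a mapping $g:\mathrm{bd}\,C^n\to R^m\setminus\{0\}$ which is linear on the simplices of $\mathrm{bd}\,T_{N_0}$ and rational at their vertices. Suppose that its class $\alpha\in\pi_{n-1}(S^{m-1})$ is nonzero.

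An instance of ZERO$(g)$ consists of a multiple $N$ of $N_0$, written in binary, and a circuit which gives rational vectors at the interior vertices of $T_N$. These vectors, together with $g$ on the boundary, define a mapping $f:C^n\to R^m$ which is linear on each simplex. A solution is a zero of $f$.

**Theorem 8.1.** ZERO$(g)$ is PPAD-complete if $\alpha$ has infinite order. It is complete for $\bigcap_{p\mid q}\text{PPA-}p$ if $\alpha$ has finite order $q$.

*Proof.* Let $X$ be the boundary of the simplex with labels $1,\ldots,m+1$. Send label $j\le m$ to the $j$-th unit vector $h^j$, and label $m+1$ to $h^{m+1}=-(1,\ldots,1)$. Write $hL$ for the piecewise linear mapping obtained from a labelling $L$. As in [27, Lemma 7.11], $hL$ has a zero in a simplex exactly when the simplex is complete. On the other simplices $\|hL\|$ is at least a positive constant.

Choose $\lambda$ on $\mathrm{bd}\,T_{N'}$, with $N'\ge3$, so that $h\lambda$ is homotopic to $g$ in $R^m\setminus\{0\}$. We show that ZERO$(g)$ and COMPLETE$(X,\lambda)$ reduce to each other.

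Given $L$, place $hL$ in a smaller concentric cube. On a first collar interpolate linearly from $h\lambda\rho_M$ to $h\lambda$. At each point these two values lie in the image of one simplex of $X$. On a second collar use a fixed rational piecewise linear homotopy from $h\lambda$ to $g$ without zeros. The result is explicit, has an at most exponential Lipschitz constant, and is bounded away from zero outside the complete simplices. Interpolate it on a sufficiently fine grid. Every zero of the interpolant lies in a complete simplex of $L$.

Conversely, given $f$, place it in the middle third of the cube. Extend it by a fixed rational piecewise linear mapping without zeros which equals $h\lambda\rho_3$ on the simplices of $T_{3N'}$ meeting the boundary. Call the result $G$.

Each $y\in R^m$ is uniquely $\sum_j\mu_j(y)h^j$ with $\min_j\mu_j(y)=0$, and the functions $\mu_j$ are Lipschitz. On a fine grid $T_{MN'}$, label an interior vertex $v$ by an index which maximizes $\mu_j(G(v))$. As in Lemma 2.2, no simplex meeting the boundary is complete.

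Let $v$ be a vertex of a complete simplex, and choose $j$ with $\mu_j(G(v))=0$. Some vertex $v'$ of the simplex has label $j$, so $\|G(v')\|=O(\|G(v)-G(v')\|)$. By Cramer's rule, on a simplex where $f$ has no zero its norm is at least $2^{-b}$, with $b$ polynomial in the input length. For a sufficiently large $M$ of polynomial length, $v'$ therefore lies in a simplex containing a zero of $f$. Linear programming finds that zero. Q.E.D.

By Serre's theorem [22], $\pi_{n-1}(S^{m-1})$ is finite unless $n=m$, or $m$ is odd and $n=2m-2$. Thus case (i) of Theorem 7.2 occurs for systems of equations only in these two families. The known homotopy groups of spheres [22, 25] give the following instances of Theorem 8.1.

| Unknowns | Equations | Boundary class | Complete for |
|---|---|---|---|
| 4 | 3 | any nonzero class in $\pi_3(S^2)=Z$ | PPAD |
| 5 | 3 | the nonzero class in $\pi_4(S^2)=Z/2$ | PPA |
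| $m+1$ | $m\ge4$ | the nonzero class in $\pi_m(S^{m-1})=Z/2$ | PPA |
| 7 | 3 | a generator of $\pi_6(S^2)=Z/12$ | PPA $\cap$ PPA-3 |
| $2p+1$ | 3 | a class of prime order $p$ in $\pi_{2p}(S^2)$ | PPA-$p$ |

A class as in the last row exists for every prime $p$. Hence every class PPA-$p$ has a complete problem consisting of three equations on a cube with fixed boundary values.

## References

[1] J. Aisenberg, M. L. Bonet and S. Buss, "2-D Tucker is PPA complete", Journal of Computer and System Sciences 108 (2020).

[2] P. Beame, S. Cook, J. Edmonds, R. Impagliazzo and T. Pitassi, "The relative complexity of NP search problems", Journal of Computer and System Sciences 57 (1998).

[3] A. K. Bousfield and D. M. Kan, Homotopy Limits, Completions and Localizations, Lecture Notes in Mathematics 304 (Springer, 1972).

[4] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, "Polynomial-time computation of homotopy groups and Postnikov systems in fixed dimension", SIAM Journal on Computing 43 (2014).

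[5] X. Chen and X. Deng, "On the complexity of 2D discrete fixed point problem", Theoretical Computer Science 410 (2009).

[6] S. Eilenberg and J. C. Moore, "Homology and fibrations I", Commentarii Mathematici Helvetici 40 (1966).

[7] A. Filos-Ratsikas, A. Hollender, K. Sotiraki and M. Zampetakis, "A topological characterization of modulo-p arguments and implications for necklace splitting", Proceedings of SODA (2021).

[8] P. Franek and M. Krčál, "Robust satisfiability of systems of equations", Journal of the ACM 62 (2015).

[9] P. W. Goldberg and A. Hollender, "The hairy ball problem is PPAD-complete", Journal of Computer and System Sciences 122 (2021).

[10] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere and R. Tao, "Separations in proof complexity and TFNP", Journal of the ACM 71 (2024).

[11] M. Göös, P. Kamath, K. Sotiraki and M. Zampetakis, "On the complexity of modulo-q arguments and the Chevalley–Warning theorem", Proceedings of CCC (2020).

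[12] M. Grigni, "A Sperner lemma complete for PPA", Information Processing Letters 77 (2001).

[13] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points", Journal of Complexity 5 (1989).

[14] A. Hollender, "The classes PPA-k: existence from arguments modulo k", Theoretical Computer Science 885 (2021).

[15] A. S. Johnson, Reductions and Propositional Proofs for Total NP Search Problems, Ph.D. thesis, University of California, San Diego (2011).

[16] G. van der Laan and A. J. J. Talman, "A restart algorithm for computing fixed points without an extra dimension", Mathematical Programming 17 (1979).

[17] J. P. May, Simplicial Objects in Algebraic Topology (Van Nostrand, 1967).

[18] J. W. Milnor and J. C. Moore, "On the structure of Hopf algebras", Annals of Mathematics 81 (1965).

[19] O. R. Musin, "Homotopy invariants of covers and KKM-type lemmas", Algebraic & Geometric Topology 16 (2016).

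[20] C. H. Papadimitriou, "On the complexity of the parity argument and other inefficient proofs of existence", Journal of Computer and System Sciences 48 (1994).

[21] S. S. Podkorytov, "On homotopy invariants of finite degree", Journal of Mathematical Sciences (2016).

[22] J.-P. Serre, "Homologie singulière des espaces fibrés", Annals of Mathematics 54 (1951).

[23] D. Sinha and B. Walter, "Lie coalgebras and rational homotopy theory II: Hopf invariants", Transactions of the American Mathematical Society 365 (2013).

[24] N. Thapen, "How to fit large complexity classes into TFNP", arXiv:2412.09984.

[25] H. Toda, Composition Methods in Homotopy Groups of Spheres (Princeton University Press, 1962).

[26] J. H. C. Whitehead, "An expression of Hopf's invariant as an integral", Proceedings of the National Academy of Sciences 33 (1947).

[27] Y. Yamamoto, "The 2-ray method: A new variable dimension fixed point algorithm with integer labelling", Discussion Paper Series No. 154 (82-21), University of Tsukuba (1982).
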